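# SpotCert: Tight Audit Bounds for Verifiable Convex Federated Unlearning via Energy Checks and Hidden Caps

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiable unlearning should convince an auditor that the released model is close to the retrained one. zkFU certifies a subtraction that needs no new gradient but leaves a trajectory mismatch, whereas replay removes the mismatch by proving every gradient. We determine the optimal trade-off between these extremes up to absolute constants. The setting is $T\ge60$ rounds of single-step, full-batch FedAvg with stepsize $\eta\le1/L$ on convex, $L$-smooth, $G$-Lipschitz losses, in exact arithmetic. The verifier holds the training trace, interacts with an untrusted server, and makes $q$ black-box audits of client losses and gradients, with $q$ at most $1/60$ of the replay count. Our protocol, **SpotCert**, matches a lower bound that holds for every interactive proof in this model. When one of $N$ equally weighted clients leaves and $\eta LT\le1$, zkFU's mismatch bound is optimal without audits, and $q\le N^2$ random audits divide it by $\Theta(q)$. Deterministic audits in that range gain only a constant factor. When an audit covers the whole retained loss and $\eta=1/L$, the optimal error is $\Theta(\eta GT\min\{a,q^{-3/2}\})$ for forgotten mass $a$, improving on the $1/q$ rate of ordinary spot checks.

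## 1 Introduction

After a deletion request, a federated server must produce a new model and justify it. zkFU (Anonymous, 2027) does so with trace-consistent gradient subtraction (TCGS), an affine function of the committed updates. For convex losses, its Corollary 3 places this seed within $O(L\eta^2GT^2a)$ of retraining, where $a$ is the forgotten mass. The exact alternative is to prove a replay of all retained clients in all rounds. The expense of replay lies mainly in the proofs: Abbaszadeh et al. (2024) report about 15 minutes to prove one iteration of a 10M-parameter model.

We ask how far the certified distance to retraining can be reduced if only $q$ client evaluations are proved. We call each such evaluation an *audit*. The server may retrain without proofs, and it may lie about the result. Ordinary spot checking samples $q$ of the claimed gradients. A $1/q$ fraction of false gradients can survive, so the certified error is $O(\eta GT/q)$.

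Convexity gives the verifier more to work with. Along gradient descent, the loss falls at a rate set by the squared gradient norm, and that norm never increases. If it barely changes between two truthful checkpoints, the second checkpoint is almost determined by the first, whatever the server claims in between. SpotCert combines this energy check with sampling. To show that nothing does better, we build convex losses with many disjoint *caps*. A cap is a local modification that the original run never sees but that deflects retraining.

Under the assumptions of Section 4, our contributions are:

1. **A tight trade-off.** Theorem 1 gives the optimal certified error jointly in the audit budget, federation size, forgotten mass, stepsize, and horizon. In particular, zkFU's convex bound is optimal without audits when $\eta LT\le1$.
2. **An optimal exponent of $3/2$.** Testing $O(n)$ rounds certifies error $3\eta GTn^{-3/2}$ and opens only $O(n\log T)$ committed models.
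3. **Logarithmic dependence on the horizon.** If a minimizer lies within distance $R$ and $\eta=1/L$, the optimal error from $q$ whole-loss audits is $\Theta(R\log T/q^{3/2})$ for $C\log T\le q\le c\sqrt T$ (Theorem 2).
4. **The need for randomness.** A deterministic verifier needs $\Omega(\min\{N^2,NT\})$ audits to beat the audit-free error by more than a constant factor (Theorem 3).

## 2 Related Work

**Verifiable unlearning and training.** TCGS extends the subtraction formula of Wu et al. (2022). Eisenhofer et al. (2025) and Abbaszadeh et al. (2024) prove the executed computation in full. Proof-of-learning (Jia et al., 2021) and optimistic audits (Su et al., 2026) replay selected segments, and Fang et al. (2023) give attacks on the former. Tan et al. (2025) and Bell et al. (2026) avoid replay by certifying proximity to minimizers of regularized convex objectives. Our target is the $T$-th iterate of a merely convex run, which need not be near any minimizer.

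**Proofs for oracle-aided computation.** Chen et al. (2026) and Guan et al. (2026) construct interactive proofs for computations that tolerate a small fraction of wrong oracle answers. For gradient descent, such tolerance alone gives the $1/q$ rate. Goldwasser & Kalai (2026) prove a limitation of deterministic public verification for general robust computations. We know of no earlier tight audit bound for a gradient descent iterate.

**Techniques we build on.** Lemma 1 is a discrete relative of the error estimates for convex gradient flows of Rulla (1996) and Nochetto et al. (2000). Combining a grid with sampling is classical in numerical integration, where the exponent $3/2$ also occurs (Bakhvalov, 1959; Heinrich & Milla, 2008). Those results treat the Lipschitz constant and horizon as fixed, whereas our $n^{-3/2}$ bound is uniform in $\eta LT$. Our distance test is the binary-search spot-checker of Ergün et al. (2000); see also Jha & Raskhodnikova (2013). The counting step of the lower bound is the block-sensitivity argument (Nisan, 1991; Aaronson, 2008). Our work there is to construct sensitive blocks that preserve convexity, smoothness, and the trace.

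## 3 Preliminaries

**FedAvg trace.** There are $M$ equally weighted retained clients with losses $f_i:\mathbb R^d\to\mathbb R$ and average $f$. The forgotten clients have mass $a\in(0,1/2]$ and average loss $f_F$. Write $Sx=x-\eta\nabla f(x)$. The original and retrained runs are

$$\theta_{t+1}=\theta_t-\eta\big[(1-a)\nabla f+a\nabla f_F\big](\theta_t),\qquad u_t=S^t\theta_0 .$$

The *trace* lists $\theta_0,\dots,\theta_T$ and every client's loss and gradient at these points.

**Convex gradient descent.** Let $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. If $f$ is convex and $L$-smooth, then (Nesterov, 2004, Theorem 2.1.5)

$$\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le D_f(y,x)\le\tfrac L2\|y-x\|^2.\tag{1}$$

Let $\eta\le1/L$ and $g_t=\nabla f(u_t)$. Adding the left inequality to its mirror image shows that $S$ is non-expansive and that $\langle g_t,g_{t+1}\rangle\ge\|g_{t+1}\|^2$. Cauchy–Schwarz and convexity then give

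$$\|g_{t+1}\|\le\|g_t\|,\qquad f(u_t)-f(u_{t+1})\ge\eta\|g_{t+1}\|^2.\tag{2}$$

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants.

## 4 Problem Formulation

**Assumption 1.** *The losses $f_1,\dots,f_M,f_F$ are convex and $L$-smooth, their gradients have norm at most $G$, and $\eta\le1/L$. We write $s=\eta LT$.*

The verifier knows the parameters and an authentic trace. It interacts with a server that knows all the losses, and finally rejects or accepts a model $\hat\theta$. An audit returns $(f_i(x),\nabla f_i(x))$ for a client $i$ and a point $x$ of the verifier's choice. Audits may be adaptive and private. Communication and computation are unrestricted, and arithmetic is exact.

A protocol has *error $\epsilon$* if two conditions hold on every instance.

- **Completeness.** The honest server is accepted with probability at least $0.9$.
- **Soundness.** For every server, the probability of accepting a model with $\|\hat\theta-u_T\|>\epsilon$ is at most $0.1$.

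Let $\mathcal E(q)$ be the infimum of the errors achievable in every dimension with at most $q$ audits. Replay uses $MT$ audits.

Two outputs need no audit. Since $\|\theta_{t+1}-S\theta_t\|\le2a\eta G$, we have $\|\theta_t-u_t\|\le2a\eta Gt$. The TCGS seed equals $\theta_0-\eta\sum_{t<T}\nabla f(\theta_t)$. As in zkFU's Corollary 3, it follows that

$$\|\theta_T-u_T\|\le2a\,\eta GT,\qquad\|\theta_{\rm tcgs}-u_T\|\le sa\,\eta GT.\tag{3}$$

## 5 SpotCert Protocol

SpotCert has two modes. In both, the honest server retrains and is always accepted. Appendix A contains the proofs.

### 5.1 Round Audits

**Lemma 1 (Energy check).** *Let $f$ be convex and $L$-smooth, let $\eta\le1/L$, let $k\ge1$ be an integer, and let $0\le\gamma'\le\gamma$. Suppose that*

$$\|\nabla f(x)\|\le\gamma,\qquad\|x-y\|\le k\eta\gamma,\qquad f(x)-f(y)\ge k\eta\gamma'^2.$$

*Then $\|S^kx-y\|\le k\eta\sqrt{2(\gamma^2-\gamma'^2)}$.*

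The server fixes models $x_0=\theta_0,x_1,\dots,x_T$, by sending them or through binding commitments. It publishes claimed losses $\ell_t$ and gradient norms $\gamma_t$. The verifier checks the scalar inequalities

$$\gamma_0\ge\dots\ge\gamma_T\ge0,\qquad\ell_t-\ell_{t+1}\ge\eta\gamma_{t+1}^2.\tag{4}$$

Fix a balanced binary search tree on $\{0,\dots,T\}$. Round $t$ *passes* if both of the following hold.

- $f(x_t)=\ell_t$, $\|\nabla f(x_t)\|=\gamma_t$, and, when $t<T$, $x_{t+1}=Sx_t$.
- For each ancestor $t'$ of $t$, $\|x_t-x_{t'}\|\le\eta\sum_j\gamma_j$, where $\min(t,t')\le j<\max(t,t')$.

Testing a round takes $M$ audits and opens $O(\log T)$ models.

The verifier uses the scalars to choose a grid $\Gamma\ni0,T$. For $t$ strictly between consecutive grid points $p<p'$, it sets $\pi_t=(\gamma_p^2-\gamma_{p'}^2)^{1/2}$. On $\Gamma$ it sets $\pi_t=0$. It tests all of $\Gamma$ and $3n$ independent rounds drawn proportionally to $\pi$, omitting the draws if $\pi=0$. It accepts $x_T$ if all tests pass.

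**Lemma 2.** *Under the assumptions on $f$ and $\eta$ in Lemma 1, the probability of accepting with $\|x_T-u_T\|>\frac{3\eta}{n}\sum_t\pi_t$ is at most $e^{-3}$.*

**The grid $\Gamma_n$.** For $n\le T$, the verifier checks $\gamma_0\le G$. It takes the points $\lfloor jT/n\rfloor$ for $0\le j\le n$, together with both ends of each step at which $\lfloor n\gamma_t^2/G^2\rfloor$ changes. Then $|\Gamma_n|\le3n+1$, and every cell $[p,p']$ with an interior point satisfies

$$p'-p\le2T/n,\qquad\gamma_p^2-\gamma_{p'}^2\le G^2/n.\tag{5}$$

Thus $7nM$ audits certify error $3\eta GTn^{-3/2}$.

### 5.2 Client Audits

The server sends claimed gradients $g_{i,t}$ for $0\le t\le T$. These define $x_0=\theta_0$ and $x_{t+1}=x_t-\frac\eta M\sum_ig_{i,t}$. For each $i$ and $t<T$, the verifier forms a ball of radius $\rho_{i,t}$ that must contain $\nabla f_i(x_t)$. It uses one of three rules.

1. **Norm balls** have center $0$ and radius $G$.
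2. **Trace balls** have center $\nabla f_i(\theta_t)$ and radius $L\|x_t-\theta_t\|$.
3. **Chord balls** use $\gamma_t=\|\frac1M\sum_ig_{i,t}\|$. The verifier checks that $\gamma_t$ is non-increasing and audits every client on $\Gamma_n$, where the radius is then zero. Inside a cell $[p,p']$, the center is $\nabla f_i(x_p)$ and the radius is
$$\sqrt{2LD_{f_i}(x_{p'},x_p)}+L\,\mathrm{dist}(x_t,[x_p,x_{p'}]).$$

The verifier rejects if a claim lies outside its ball or if the mean radius exceeds a threshold $\rho_0$. Otherwise it audits $3\nu$ independent entries drawn proportionally to $\rho_{i,t}$, omitting the draws if all radii vanish. It accepts $x_T$ if these entries are correct.

**Lemma 3.** *Under Assumption 1, this mode has error $2\eta T\rho_0/\nu$. With $\omega=\min\{1,s^{-1/2}\}$, the three rules admit the respective thresholds*

$$\rho_0=G,\qquad\rho_0=2saG,\qquad\rho_0=3sG\big(n^{-3/2}+\omega/n\big).$$

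## 6 Hidden Caps

Raising a convex function near one point typically changes it on an unbounded region. A single distant audit could then detect many modifications at once. We need modifications whose supports are disjoint in the whole space.

Take $\theta_0=0$. Fix a depth $h>0$ and a force $0<\phi\le Lh/4$, and let

$$H(r)=\max_{0\le\alpha\le1}\big(\alpha r-h\alpha^2/2\big).$$

Then $H'(r)$ is $r/h$ clipped to $[0,1]$, $H(r)=0$ for $r\le0$, and $r-H(r)\le h/2$.

A *cap system with dwell time $\lambda$* consists of a convex $L/2$-smooth function $A$ and concave functions $b_1,\dots,b_n$ with Lipschitz gradients. With $y_t$ denoting the gradient descent iterates of $A$ from $0$, we require:

- **(C1)** Each $A+\phi b_j$ is convex.
- **(C2)** The sets $U_j=\{b_j\ge-h\}$ are disjoint, and $\|\nabla b_j\|\le1$ on $U_j$.
- **(C3)** For each $j$, $b_j(y_t)\le4h$ for all $t\le T$, and $b_j(y_t)\ge2h$ for at least $\lambda/\eta$ rounds $t<T$.

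Add one coordinate $z$. For $w\in[0,1]^n$, define

$$\chi_j(y,z)=b_j(y)+z-H(z),\qquad F_w(y,z)=A(y)+\phi H(z)+\phi\sum_jw_jH\big(\chi_j(y,z)\big).$$

**Lemma 4 (Deflection).** *Each $F_w$ is convex and $L$-smooth, with $\|\nabla F_w\|\le\|\nabla A\|+2\phi$. Outside $U_j\times\mathbb R$, its value and gradient do not depend on $w_j$. After $T$ steps from $0$, gradient descent on $F_0$ has $z_T=0$, while on $F_w$ it has*

$$z_T\le-\min\Big\{h/2,\ \phi\lambda\sum_jw_j\Big\}.$$

Appendix B proves the lemma and constructs two systems. The first places caps along a straight trajectory. The second bends the trajectory through $3n$ dimensions, which permits stronger forces, and adds a convex wall to keep the caps disjoint.

## 7 Optimality

**Theorem 1 (Audit–error trade-off).** *Let Assumption 1 hold, with $T\ge60$ and $1\le q\le MT/60$. Put*

$$\tau=\min\{1,M/q\},\qquad h_*=\min\big\{a,\ \tau^{3/2}+\tau\min\{1,s^{-1/2}\}\big\}.$$

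*Then*

$$\mathcal E(q)\asymp\eta GT\cdot\min\Big\{\frac1q,\ h_*,\ \frac{s\,h_*}{q}\Big\}.$$

*Moreover, $\mathcal E(0)\asymp\eta GT\,a\min\{1,s\}$. The lower bounds hold even if the verifier knows $f_F$ completely.*

Table 1 lists the main cases. Without audits, the better of TCGS and leaving the model unchanged is optimal, however long the accompanying proof.

**Table 1:** Special cases of Theorem 1. In the first three rows, one of $N$ equally weighted clients leaves, so $M=N-1$ and $a=1/N$.

| Regime | Order of $\mathcal E(q)/(\eta GT)$ |
|---|---|
| No audits | $\min\{1,s\}/N$ |
| Stable regime, $s\le1$ | $s\min\{1/(Nq),\ N/q^2\}$ |
| Long horizon, $s\ge q$ | $\min\{1/N,\ 1/q,\ (N/q)^{3/2}\}$ |
| Whole-loss audits ($M=1$), $\eta=1/L$ | $\min\{a,\ q^{-3/2}\}$ |

**Converging runs.** The scale $\eta GT$ is pessimistic when gradients decay. A different grid replaces it by $R\log T$, and the logarithm is necessary.

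**Theorem 2 (Bounded radius).** *Suppose that there is no trace, $M=1$, $T\ge2$, and $\eta=1/L$. Let $f$ range over convex $L$-smooth functions with a minimizer within distance $R$ of $\theta_0$. There are absolute constants $c,C>0$ such that, for $C\ln T\le q\le c\sqrt T$, the optimal error with $q$ audits is $\asymp R\ln T/q^{3/2}$.*

**Deterministic verification.** The gains of Table 1 depend on the server not knowing the audits in advance.

**Theorem 3.** *In the setting of Theorem 1, every protocol with a deterministic verifier has error $\gtrsim\eta GT\min\{1,s\}\min\{a,M/q\}$.*

Appendix C proves the three theorems.

## 8 Conclusion

For convex single-step FedAvg, we determined how the certifiable distance to retraining falls with the number of proved gradients, from none to a constant fraction of replay. TCGS is optimal at the first point of this curve in the stable regime, and SpotCert attains the rest.

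These bounds count audits only. The honest server still retrains, and the client mode reads the full table of claimed gradients. The lower bounds concern black-box access and do not cover proofs that exploit the algebraic form of a loss. We do not treat multiple local steps, minibatches, nonconvex losses, rounding, or a zero-knowledge implementation.

## A Soundness Proofs

**Normalization.** Under Assumption 1, replacing each loss $f_i(x)$ by $f_i(\theta_0+\eta GTx)/(\eta G^2T)$, and likewise $f_F$, gives $\theta_0=0$, $G=1$, $\eta=1/T$, and $L=s$. Distances are divided by $\eta GT$. We call these *normalized units*.

### A.1 Proof of Lemma 1

Let $x^{(j)}=S^jx$. By (2), $\|\nabla f(x^{(j)})\|\le\gamma$, so $\|x^{(j)}-x\|\le j\eta\gamma$. Convexity at $x$ gives $f(x^{(j)})\ge f(x)-j\eta\gamma^2$. Convexity at $x^{(j)}$ then gives

$$\begin{aligned}\|x^{(j+1)}-y\|^2-\|x^{(j)}-y\|^2&\le2\eta\big(f(y)-f(x^{(j)})\big)+\eta^2\gamma^2\\&\le\eta^2\big((2j+1)\gamma^2-2k\gamma'^2\big).\end{aligned}$$

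Sum over $0\le j<k$ and add $\|x-y\|^2\le k^2\eta^2\gamma^2$. The result is $\|S^kx-y\|^2\le2k^2\eta^2(\gamma^2-\gamma'^2)$. ∎

### A.2 Proof of Lemma 2

The set $B$ of rounds that do not pass is fixed before the draws. If $B$ meets $\Gamma$, the verifier rejects. If $\sum_B\pi_t>\frac1n\sum_t\pi_t$, it accepts with probability at most $(1-1/n)^{3n}\le e^{-3}$. Assume that neither happens.

Let $p<p'$ be consecutive passing rounds and put $k=p'-p$. If $k=1$, then $x_{p'}=Sx_p$.

Suppose $k\ge2$. The lowest common ancestor of $p$ and $p'$ lies in $[p,p']$, so the triangle inequality gives $\|x_p-x_{p'}\|\le k\eta\gamma_p$. By (4), $f(x_p)-f(x_{p'})\ge k\eta\gamma_{p'}^2$. The $k-1$ rounds in between belong to $B$, so $[p,p']$ lies in one grid cell. Each of them therefore has $\pi_t\ge(\gamma_p^2-\gamma_{p'}^2)^{1/2}$. Lemma 1 and $k\le2(k-1)$ give

$$\|S^kx_p-x_{p'}\|\le2\sqrt2\,\eta\sum_{p<t<p'}\pi_t.$$

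Rounds $0$ and $T$ pass, and $S$ is non-expansive. Adding these errors gives $\|x_T-u_T\|\le3\eta\sum_B\pi_t\le\frac{3\eta}n\sum_t\pi_t$. ∎

### A.3 Proof of Lemma 3

**The balls are valid.** This is immediate for the first two rules. For the third, let $x\in[x_p,x_{p'}]$. The function $D_{f_i}(\cdot,x_p)$ is convex, nonnegative, and zero at $x_p$, so $D_{f_i}(x,x_p)\le D_{f_i}(x_{p'},x_p)$. By (1),

$$\|\nabla f_i(x)-\nabla f_i(x_p)\|\le\sqrt{2LD_{f_i}(x_{p'},x_p)}.$$

Take $x$ nearest to $x_t$ and use smoothness.

**Soundness.** If the false entries carry more than a $1/\nu$ fraction of the total radius, they escape detection with probability at most $e^{-3}$. Otherwise, non-expansiveness gives

$$\|x_T-u_T\|\le\frac\eta M\sum_{\text{false }(i,t)}2\rho_{i,t}\le\frac{2\eta T\rho_0}{\nu}.$$

**Completeness.** The first threshold is trivial, and the second follows from $\|u_t-\theta_t\|\le2a\eta GT$. For the third, use normalized units. Consider a cell with $k=p'-p\ge2$ and $E=\gamma_p^2-\gamma_{p'}^2$. By (5), $k\eta\le2/n$ and $E\le1/n$. Convexity and (2) give

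$$k\eta\gamma_p^2\ \ge\ \eta\sum_{t=p}^{p'-1}\langle g_p,g_t\rangle\ \ge\ f(u_p)-f(u_{p'})\ \ge\ k\eta\gamma_{p'}^2.\tag{6}$$

The difference of the two middle terms is $D_f(u_{p'},u_p)$, which is therefore at most $k\eta E$. Together with (1), this gives $D_f(u_{p'},u_p)\le2\min\{1,s\}/n^2$. By Jensen's inequality, the first part of the radius has client average at most $2s\omega/n$.

Inequality (6) also gives $\sum_{t=p}^{p'-1}\|g_t-g_p\|^2\le2kE$. The same bound holds with $g_p$ replaced by the mean $\bar g$ of these $k$ gradients. By Cauchy–Schwarz, $u_t$ is within $k\eta\sqrt{2E}\le3n^{-3/2}$ of the chord point $u_p-(t-p)\eta\bar g$. So the second part of the radius is at most $3sn^{-3/2}$. ∎

## B Cap Constructions

### B.1 Proof of Lemma 4

**Locality.** If $\chi_j>0$, then $b_j>-h/2$. Hence $H(\chi_j)$ vanishes outside $U_j\times\mathbb R$. These sets are closed and disjoint, so each point has a neighborhood meeting at most one of them.

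**Regularity.** Convexity and smoothness can be checked locally, and $F_w$ is affine in $w$. The function $F_0$ is convex and $L/2$-smooth. It therefore suffices to consider

$$F_0+\phi H(\chi_j)=\max_{0\le\alpha\le1}\Big\{(1-\alpha)F_0+\alpha(A+\phi b_j+\phi z)-\phi h\alpha^2/2\Big\},$$

which is convex by (C1).

The function $\chi_j$ is concave, and $\|\nabla\chi_j\|^2\le2$ on $U_j\times\mathbb R$. Along a unit-speed line, the derivative $H'(\chi_j)\chi_j'$ is locally Lipschitz. Since $H'$ is nonnegative and $1/h$-Lipschitz, the second derivative of $H(\chi_j)$ is at most $2/h$ almost everywhere. The smoothness constant is thus at most $L/2+2\phi/h\le L$.

The vector $\nabla F_w-(\nabla A,0)$ has the form $\phi\big(\alpha\nabla b_j,\ H'(z)+\alpha(1-H'(z))\big)$, where $\alpha\in[0,1]$ vanishes off $U_j\times\mathbb R$. Its norm is at most $\sqrt2\phi$.

**Deflection.** Let $(y_t',z_t)$ be the iterates on $F_w$, and put

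$$P_t=\eta\phi\sum_jw_jH'\big(\chi_j(y_t',z_t)\big)\ge0.$$

By induction, $z_t\le0$ and $z_{t+1}=z_t-P_t$. Non-expansiveness of the step on $A$, together with (C2), gives $\|y_{t+1}'-y_{t+1}\|\le\|y_t'-y_t\|+P_t$. So $P=-z_T$ bounds both $|z_t|$ and $\|y_t'-y_t\|$. For $w=0$ we have $P=0$.

Suppose $P\le h/2$, and take a round with $b_j(y_t)\ge2h$. Along the segment from $y_t$ to $y_t'$, the function $b_j$ is 1-Lipschitz as long as it stays above $-h$. Hence $b_j(y_t')\ge2h-P$. It follows that $\chi_j(y_t',z_t)\ge2h-2P\ge h$, so $H'(\chi_j)=1$. Summing over these rounds and over $j$ gives $P\ge\phi\lambda\sum_jw_j$. ∎

### B.2 A Straight Trajectory

**Lemma 5.** *Use normalized units, and let $n\le T/20$ and $r=1/(96n)$. Suppose that $\phi\le sh/4$, $h\le r/5$, and $\kappa:=2\phi h/r^2\le\min\{1,s\}/8$. Then there is a cap system on $\mathbb R$ with $\lambda=1/(44n)$, $|A'|\le1/4$, and $b_j(y_t)\le0$ for $t\le T/4$.*

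*Proof.* Set

$$A'(y)=-\tfrac14+\kappa\min\{1,y_+\},\qquad\xi_j=\tfrac1{16}+(6j-3)r,\qquad b_j=4h-D_A(\cdot,\xi_j)/\phi.$$

Then $A$ is $\kappa$-smooth, $b_j\le4h$ is concave, and $A+\phi b_j$ is affine. On $[0,1]$ we have $b_j(y)=h\big(4-(y-\xi_j)^2/r^2\big)$. So the sets $U_j=[\xi_j-\sqrt5r,\xi_j+\sqrt5r]$ are disjoint subsets of $(1/16,1/8)$. On $U_j$, $|b_j'|\le2\sqrt5h/r\le1$.

Each step increases $y_t$ by between $\eta/8$ and $\eta/4$. Thus $y_t\le1/16$ for $t\le T/4$, and $y_T\ge1/8$. The interval $\{b_j\ge2h\}$ has length $2\sqrt2r$, so it contains at least $\lfloor8\sqrt2rT\rfloor\ge T/(44n)$ iterates with $t<T$. ∎

### B.3 A Curved Trajectory

**Lemma 6.** *Let $\eta\le1/L$. Let the windows $[t_j-r_j,t_j+r_j]\subset[0,\eta T]$, $j\le n$, have disjoint interiors and satisfy $r_j\ge220/L$. Take any $h>0$ and $0<\phi\le Lh/4$, and put $v_j=55h/r_j$. Then there is a cap system on $\mathbb R^{3n}$ with $\lambda=\min_jr_j/11$ such that:*

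1. *$\|\nabla A\|\le(3\sum_jv_j^2)^{1/2}+\phi/2$;*
2. *$b_j(y_t)\le0$ when $\eta t$ is outside window $j$;*
3. *all $F_w$ share a minimizer of norm at most $\big(3\sum_jv_j^2(t_j+r_j)^2\big)^{1/2}$.*

*Proof.* Index the coordinates as $y^{j,\sigma}$ with $\sigma\in\{-1,0,1\}$. Define

$$A_0(y)=\sum_{j,\sigma}v_jH\big(v_j(t_j+\sigma r_j)-y^{j,\sigma}\big),\qquad\beta_j(y)=\frac{2y^{j,0}-y^{j,-1}-y^{j,1}}5,$$

$$\psi=\max\Big\{0,\ \max_{j\ne k}\frac{\beta_j+\beta_k}2-6h\Big\},\qquad W(y)=\min_{y'}\Big\{\psi(y')+\frac{\|y-y'\|^2}{2h}\Big\}.$$

Since $v_j/h\le L/4$, the function $A_0$ is $L/4$-smooth. Both $\beta_j$ and $\psi$ are $\frac12$-Lipschitz. The Moreau envelope $W$ is therefore convex, $1/h$-smooth, and $\frac12$-Lipschitz, with $\max\{0,\psi-h/8\}\le W\le\psi$. Set

$$A=A_0+\phi W,\qquad b_j=\beta_j-7.5h-W.$$

Then $A$ is $L/2$-smooth, and (C1) and item 1 are immediate. Also $\|\nabla b_j\|\le1$ everywhere. For $j\ne k$,

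$$\tfrac12(b_j+b_k)\le\psi+6h-7.5h-W\le-\tfrac{11}8h<-h,$$

which proves (C2).

For (C3), run gradient descent on $A_0$. Fix a coordinate, and write $t_*=t_j+\sigma r_j$ and $\delta_t=v_jt_*-y_t^{j,\sigma}$. Then $\delta_{t+1}=\delta_t-\eta v_jH'(\delta_t)$, with $\eta v_j\le h$. So $\delta_t$ falls by exactly $\eta v_j$ per step while it is at least $h$. Afterwards it falls by at most that amount and stays in $[0,h]$. Hence

$$0\le v_j\min\{\eta t,t_*\}-y_t^{j,\sigma}\le h.$$

The second difference of $\min\{\eta t,\cdot\}$ is a tent function, so

$$\Big|\beta_j(y_t)-11h\big(1-|\eta t-t_j|/r_j\big)_+\Big|\le0.4h.\tag{7}$$

At most one tent is nonzero at a time, so $\frac12(\beta_j+\beta_k)(y_t)\le5.9h$. Thus $y_t$ minimizes $W$, and $W$ and $\nabla W$ vanish there. The $y_t$ are therefore also the iterates of $A$.

Now (7) gives item 2 and $b_j(y_t)\le3.9h$. It also gives $b_j(y_t)\ge2.1h$ when $|\eta t-t_j|\le r_j/11$. There are at least $\lfloor2r_j/(11\eta)\rfloor\ge r_j/(11\eta)$ such rounds, which proves (C3).

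Finally, every $F_w$ is nonnegative. At $y^{j,\sigma}=v_j(t_j+\sigma r_j)$ and $z=0$, we have $A_0=\beta_j=W=0$, so $F_w=0$. This proves item 3. ∎

## C Optimality Proofs

### C.1 Upper Bound in Theorem 1

Use normalized units, and put $h_0=\tau^{3/2}+\tau\omega$, so that $h_*=\min\{a,h_0\}$. For $q\ge3$, apply Lemma 3 with $\nu=\lfloor q/3\rfloor$ and either of the first two rules. Together with (3), this gives

$$\mathcal E(q)\lesssim\min\{1/q,\ a,\ sa/q\}.$$

For $q<3$, the same bound follows from (3) alone. If $q<8M$, then $h_0\ge8^{-3/2}$ and $h_*\asymp a$, so we are done.

Otherwise let $n=\lfloor q/(8M)\rfloor\asymp1/\tau$, and note that $n\le T$. Round audits use $7nM\le q$ audits and give error $\lesssim\tau^{3/2}\le h_0$. Chord balls with $\nu=\lfloor q/6\rfloor$ use at most $4nM+3\nu\le q$ audits and give error $\lesssim sh_0/q$. The best of these protocols attains the stated bound. ∎

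### C.2 Lower Bound in Theorem 1

**Parameters.** Use normalized units. Let $m=\min\{M,q\}$ and $n=\lceil2q/m\rceil$. Then

$$2q\le nm\le3q,\qquad2/\tau\le n\le3/\tau\le T/20.$$

Put $h=c_0h_*$ and $\phi=\min\{1,sh\}/4$, where $c_0\le1/32$ is a sufficiently small absolute constant.

- If $s\ge880n$, apply Lemma 6 to $n$ equal windows tiling $[1/2,1]$, so $r_j=1/(4n)$. Here $\omega\le\sqrt\tau$, so $h\le2c_0(3/n)^{3/2}$. Thus $\|\nabla A\|\le382n^{3/2}h+1/8\le1/2$.
- If $s<880n$, then $s\tau\le2640$, so $\sqrt\tau\le52\omega$ and $h\le159c_0\omega/n$. Thus $h\le r/5$ and $\kappa\le sh^2/(2r^2)\lesssim c_0^2s\omega^2=c_0^2\min\{1,s\}$. Lemma 5 applies.

In both cases $\lambda=1/(44n)$, $\|\nabla A\|\le1/2$, and $b_j(y_t)\le0$ for $t\le T/4$. By Lemma 4, every $F_w$ satisfies Assumption 1.

**The trace reveals no cap.** Give each retained client some loss $F_w$, and let $f_F(y,z)=A(y)+z/2$, which also satisfies Assumption 1. At the point $(y_t,-a\eta t/2)$ we have

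$$\chi_j=b_j(y_t)-a\eta t/2\le0.$$

For $t\le T/4$ this holds because $b_j(y_t)\le0$. For later $t$ it holds because $4h\le a/8$. At these points, every $F_w$ has value $A(y_t)$ and gradient $(\nabla A(y_t),0)$. By induction, $\theta_t=(y_t,-a\eta t/2)$, and the trace does not depend on the choice of the vectors $w$.

**Instances.** In the base instance, all retained clients have loss $F_0$. Form $m$ disjoint groups of $\lfloor M/m\rfloor$ clients, so that each has retained weight at least $1/(2m)$. In alternative $(l,j)$, the clients of group $l$ instead have $F_{\mathbf e_j}$, where $\mathbf e_j$ is the $j$-th unit vector. Since $F_w$ is affine in $w$, Lemma 4 shows that this moves $u_T$ by at least

$$\Delta=\min\Big\{\frac h2,\ \frac{\phi}{88nm}\Big\}\gtrsim\min\Big\{h_*,\ \frac1q,\ \frac{sh_*}q\Big\}.$$

**Counting.** Suppose that a protocol has error $\epsilon<\Delta/2$. On the base instance, with probability at least $0.8$, it accepts a model within $\epsilon$ of the base $u_T$. On an alternative, let the server follow the honest base strategy. By soundness, the same event now has probability at most $0.1$.

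With the same coins, the two executions agree until the verifier audits a client of group $l$ at a point of $U_j\times\mathbb R$. Say that such an audit *touches* $(l,j)$. The base execution must touch each pair with probability at least $0.7$. One audit touches at most one pair, so $q\ge0.7nm\ge1.4q$, a contradiction.

Finally, $\mathcal E(0)\ge\mathcal E(1)\gtrsim a\min\{1,s\}$, which matches (3). ∎

### C.3 Proof of Theorem 2

**Upper bound.** Define $\Sigma_t=\eta^2\sum_{j<t}j^2(\gamma_j^2-\gamma_{j+1}^2)$. The verifier runs round audits and also checks $\Sigma_T\le2R^2$.

The honest server passes this check. Let $x^*$ be a minimizer within distance $R$. The descent inequality $f(u_{t+1})\le f(u_t)-\frac\eta2\gamma_t^2$ and convexity give

$$\eta^2\sum_{j=t}^T\gamma_j^2\le2\eta\big(f(u_t)-f(x^*)\big)\le\|u_{t-1}-x^*\|^2-\|u_t-x^*\|^2.$$

Summing over $1\le t\le T$ gives $\eta^2\sum_{j=1}^Tj\gamma_j^2\le R^2$. Summation by parts then gives $\Sigma_T\le2R^2$.

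Let $\Gamma$ contain $0$, $T$, the powers $1,2,4,\dots$ up to $T$, and both ends of each step at which $\lfloor n\Sigma_t/(2R^2)\rfloor$ changes. A cell $[p,p']$ with an interior point has $p\ge1$, $p'\le2p$, and

$$\eta^2p^2(\gamma_p^2-\gamma_{p'}^2)\le\Sigma_{p'}-\Sigma_p\le2R^2/n.$$

Hence $\eta\pi_t\le3R/(t\sqrt n)$ for $t\ge2$, while $\pi_0=\pi_1=0$. Lemma 2 gives error $9Rn^{-3/2}\ln T$ with at most $5n+\log_2T+3$ audits. Take $n=\lfloor q/10\rfloor$.

**Lower bound.** Let $n=2q$ and $\mu=\ln T/(2n)\le1$. Apply Lemma 6 to the consecutive windows with endpoints $\eta\sqrt T e^{j\mu}$, $0\le j\le n$. For small enough $c$,

$$r_j\ge\frac{\eta\sqrt T\mu}2\ge\frac{220}L,\qquad\frac{t_j+r_j}{r_j}=\frac2{1-e^{-\mu}}\le\frac4\mu.$$

The common minimizer has norm at most $220\sqrt{3n}\,h/\mu$. Choose $h$ to make this bound equal to $R$, so that $h\asymp R\ln T/q^{3/2}$. With $\phi=Lh/4$ we have $\phi\lambda\ge5h$. By Lemma 4, replacing $F_0$ by any of the $2q$ functions $F_{\mathbf e_j}$ moves $u_T$ by at least $h/2$. The counting argument of Appendix C.2 excludes every error below $h/4$. ∎

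### C.4 Proof of Theorem 3

Use normalized units, and keep $m$, $n$, the groups, and the forgotten loss from Appendix C.2. Apply Lemma 5 with

$$h=c_0\min\{a,\tau\},\qquad\phi=\min\{1,s\}h/4.$$

For small $c_0$ we have $h\le r/5$, and hence $\kappa\le\min\{1,s\}/50$. As before, the trace reveals no cap.

Fix one accepting execution on the base instance. It touches at most $q\le nm/2$ pairs $(l,j)$. Give each group $l$ the loss $F_w$ with $w_j=1$ exactly when $(l,j)$ is untouched. A server that repeats its messages makes the deterministic verifier accept the same model on both instances, with probability one.

In the new instance, the retained average is $F_{\bar w}$ with $\sum_j\bar w_j\ge n/4$. By Lemma 4, the two retrained models are at distance at least $\min\{h/2,\phi/176\}$. The error is at least half of this, which is $\gtrsim\min\{1,s\}\min\{a,M/q\}$. ∎
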